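# $Q$-learning Pays for States It Cannot Influence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the outdated targets stored by optimistic $Q$-learning cost regret. We show that they do, even when actions have no effect on transitions. On such an MDP with $S$ states and a single sub-optimal action of gap $\Delta$, UCB-Hoeffding has regret $\Omega(S\log K/\Delta)$ over $K$ episodes. No learning rate schedule with a Hoeffding-type bonus reduces the factor $S$ below order $(S/\log S)^{1/3}$, and this exponent is tight for horizon two. We then give a model-free algorithm that avoids the cost. On every MDP, its regret bound replaces the usual term $|Z_{\rm opt}|/\Delta_{\min}$ by $|Z_{\rm opt}|/\Delta_{\rm st}$, where the *steering gap* $\Delta_{\rm st}\ge\Delta_{\min}$ is the least regret per unit of transition probability moved.

## 1 Introduction

$Q$-learning refreshes an entry of its table only when the corresponding action is played. Each entry is therefore an average of targets computed from earlier value estimates. Yang, Yang and Du (2021) proved that the optimistic $Q$-learning of Jin et al. (2018) nevertheless has regret $O(H^6SA\log(SAT)/\Delta_{\min})$. Their last section explains why the model-based analysis of Simchowitz and Jamieson (2019) is hard to reuse. The optimistic surplus of $Q$-learning in episode $k$ contains a *stale term*, which up to sampling noise is
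$$\sum_{i\le n}\alpha_n^i\,P_zV^{k_i}-P_zV^k. \tag{1}$$
Here $k_1,\dots,k_n$ are the earlier visits to the entry $z$, and $\alpha_n^i$ are their weights.

That paper and its successors treat (1) as an obstacle to a proof. We ask whether it is also a source of regret.

The cleanest test is an *exogenous* MDP, whose transitions do not depend on the action. All actions at a state then share the same future. With up-to-date targets, optimism about that future would cancel when two actions are compared, and each state would be a bandit problem. The known $\Omega(S/\Delta_{\min})$ lower bound for optimistic algorithms does not apply, because it needs an action that changes where the agent goes.

**Our Contributions.** First, we prove that staleness costs a polynomial factor in $S$ on exogenous MDPs. The factor is $\Omega(S)$ for UCB-Hoeffding. It is $\Omega((S/\log S)^{1/3})$ for every learning rate schedule with a Hoeffding-type bonus, even if the schedule is non-monotone and depends on the step, $S$ and $K$. For $H=2$, a suitable schedule attains the exponent $1/3$.

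Second, we show that model-free learning need not pay this cost. We give a greedy algorithm with $O(SAH)$ memory whose regret on every MDP is
$$O\bigg(\sum_{z:\Delta_z>0}\frac{H^2}{\Delta_z}+\frac{H^2|Z_{\rm opt}|}{\Delta_{\rm st}}\bigg)\log(SAT),$$
plus a term only logarithmic in $1/\Delta_{\min}$. The second term vanishes on exogenous MDPs. To our knowledge, a bound in terms of $\Delta_{\rm st}$ is new for model-based algorithms too.

**Main Challenges.** A faster learning rate shrinks (1) but requires a larger bonus. Turning this trade-off into a lower bound for every schedule is delicate. A schedule may forget in bursts, or use a flat bonus to give the better action an early lead.

**Technique Overview.** As the next states are explored, their values fall, and both actions chase a falling target. We pass to a scaling limit and find a potential that compares how much the two actions have forgotten. It shows that any early lead disappears, and that the worse action then keeps pace until the lag behind the target drops to order $\Delta$.

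For the upper bound, we split the value estimate into a frozen reference and a small residual. The residual has little noise, so we can track it with a learning rate polynomially large in $SAH$.

**Organization.** Section 2 gives definitions and Section 3 states the results. Section 4 proves the lower bound, and Section 5 concludes. The algorithm and the remaining proofs are in the appendix.

### 1.1 Related Work

**Gap-dependent Regret.** Model-free bounds were refined by Zheng et al. (2024) and H. Zhang et al. (2025, 2026). Model-based bounds were refined by Dann et al. (2021) and Chen et al. (2025). Xu et al. (2021) use elimination and multi-step targets to restrict the $1/\Delta_{\min}$ term to states with tied optimal actions; H. Zhang et al. (2025) correct that analysis.

**Bandit Structure.** Zanette and Brunskill (2018) show that a model-based algorithm adapts to contextual bandits in the $\sqrt T$ regime. Simchowitz and Jamieson (2019) compare the transitions of sub-optimal and optimal actions to save factors of $H$. Their bound keeps $|Z_{\rm opt}|/\Delta_{\min}$ even for contextual bandits. Our Lemma B.3 develops their clipping argument, using variance-dependent thresholds in the spirit of Chen et al. (2025).

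**Stale Targets.** Ménard et al. (2021) correct stale targets with momentum, using memory quadratic in $S$. The reference decomposition we use is due to Z. Zhang et al. (2020); see also Li et al. (2021). Our change is the much faster rate on the residual. The lower bound of Li et al. (2024) for $Q$-learning concerns the horizon and assumes a simulator.

## 2 Preliminaries

**Episodic MDP.** We use the model of Yang et al. (2021): $S$ states, $A$ actions, horizon $H$, step-dependent transitions, deterministic rewards in $[0,1]$, and adversarial initial states. There are $K$ episodes and $T=KH$ steps.

For a triple $z=(h,x,a)$, write $r_z$ for its reward and $P_zf=\sum_yP_h(y|x,a)f_{h+1}(y)$. Its gap is $\Delta_z=V_h^*(x)-Q^*(z)$. Let $Z_{\rm opt}$ be the set of triples with zero gap, and let $\Delta_{\min}$ be the least positive gap. If $z_h^k$ is played at step $h$ of episode $k$, then (Yang et al., 2021, Section 4)
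$$\mathbb E[\mathrm{Regret}(K)]=\mathbb E\sum_{k,h}\Delta_{z_h^k}.$$

Put $v_z=1+\mathrm{Var}_{P_z}(V_{h+1}^*)$. Let $\mathcal V$ be the largest expected sum of $v_z$ along a trajectory that starts at any $(h,x)$ and plays only optimal actions. The law of total variance gives $\mathcal V\le 2H^2$.

**Definition 2.1 (Steering Gap).** For a sub-optimal triple $z$, let $\kappa_z$ be the least total variation distance between $P_z$ and $P_{z^*}$, over optimal triples $z^*$ with the same step and state. The steering gap is
$$\Delta_{\rm st}=\min_{z:\Delta_z>0}\Delta_z/\kappa_z\ \in[\Delta_{\min},\infty].$$

**$Q$-learning with an Arbitrary Schedule.** Given rates $\alpha_n\in[0,1]$ with $\alpha_1=1$ and bonuses $b_n$, define
$$\alpha_n^i=\alpha_i\prod_{j=i+1}^n(1-\alpha_j),\qquad w_n=\sum_{i\le n}(\alpha_n^i)^2,\qquad \beta_n=\sum_{i\le n}\alpha_n^ib_i.$$
The weights $\alpha_n^i$ sum to one, so $w_n\ge1/n$.

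**Definition 2.2 (Hoeffding $Q$-learner).** Such a learner initializes $Q$ to values in $[H,\infty]$ and acts greedily, breaking ties arbitrarily. It uses $V_h(x)=\min\{H,\max_aQ(h,x,a)\}$ and $V_{H+1}=0$. On the $n$-th visit to $z$, with next state $x'$, it sets
$$Q(z)\leftarrow(1-\alpha_n)Q(z)+\alpha_n\big(r_z+V_{h+1}(x')+b_n\big).$$
The first update discards the initial value. The sequences $\alpha_n,b_n$ are deterministic and may depend on $h,S,A,H,K$. At each step they satisfy:

- **(H1)** $\beta_n$ is non-increasing in $n$.
- **(H2)** $\beta_n\ge\sqrt{w_n\log K}$.
- **(H3)** $\beta_{\lfloor K/2\rfloor}\to0$ as $K\to\infty$.

Condition (H2) says that the accumulated bonus covers the Hoeffding width for targets of unit range. UCB-Hoeffding is the case $\alpha_n=\frac{H+1}{H+n}$ and $b_n=4\sqrt{H^3\log(SAT^2)/n}$.

**Lemma 2.3 (Jin et al., 2018, Lemma 4.1).** If $\alpha_n=\frac{\eta+1}{\eta+n}$ for an integer $\eta\ge1$, then
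$$\frac1{\sqrt n}\le\sum_{i\le n}\frac{\alpha_n^i}{\sqrt i}\le\frac2{\sqrt n},\qquad w_n\le\frac{2\eta}n,\qquad\sum_{n\ge i}\alpha_n^i=1+\frac1\eta.$$

## 3 Main Theoretical Results

**Main Result for Arbitrary Learning Rates.**

**Theorem 3.1 (The Cost of Staleness).** There are absolute constants $c,S_0>0$ with the following property. Let $S\ge S_0$, $A=2$ and $H\ge2$, and fix any Hoeffding $Q$-learner. There are arbitrarily small $\Delta>0$ for which some exogenous MDP, with a fixed initial state and exactly one sub-optimal triple, of gap $\Delta$, satisfies
$$\limsup_{K\to\infty}\frac{\mathbb E[\mathrm{Regret}(K)]}{\log K}\ \ge\ \frac c\Delta\Big(\frac S{\log S}\Big)^{1/3}.$$
For UCB-Hoeffding, the right side can be replaced by $cHS/\Delta$.

For UCB-Hoeffding, the linear dependence on $S$ matches the upper bound of Yang et al. (2021). So its worst-case dependence on $S$ already occurs when no action affects a transition. The general exponent is also sharp.

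**Proposition 3.2.** For $H=2$, some Hoeffding $Q$-learner satisfies, on every exogenous MDP,
$$\limsup_{K\to\infty}\frac{\mathbb E[\mathrm{Regret}(K)]}{\log K}\le O\bigg((SA)^{1/3}\sum_{z:\Delta_z>0}\frac1{\Delta_z}\bigg).$$

**Main Result for General MDPs.**

**Theorem 3.3 (Regret in Terms of the Steering Gap).** Let $\iota=\log(4SAT^2)$. Algorithm 1 in Appendix A stores $O(SAH)$ numbers and does not know the gaps. On every MDP and for every $K$,
$$\mathbb E[\mathrm{Regret}(K)]\le O\bigg(\sum_{z:\Delta_z>0}\frac{v_z\,\iota}{\Delta_z}+\frac{\mathcal V\,|Z_{\rm opt}|\,\iota}{\Delta_{\rm st}}+H^9S^2A^{3/2}\,\iota\log\frac{2H^2}{\Delta_{\min}}\bigg).$$

On the MDPs of Theorem 3.1 with small $\Delta$, this is $O(\log K/\Delta)$. The table compares leading terms for worst-case variances, omitting logarithms. The set $Z_{\rm mul}$ consists of the optimal triples at states with several optimal actions.

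| Source | Model-free | Factor on $\sum_z1/\Delta_z$ | Second term |
|---|---|---|---|
| Simchowitz and Jamieson (2019) | no | $H^3$ | $H^3\lvert Z_{\rm opt}\rvert/\Delta_{\min}$ |
| Chen et al. (2025) | no | $H^2$ | $H^2\lvert Z_{\rm opt}\rvert/\Delta_{\min}$ |
| Xu et al. (2021) | yes | $H^5$ | $H^5\lvert Z_{\rm mul}\rvert/\Delta_{\min}$ |
| H. Zhang et al. (2025, 2026) | yes | $H^5$ | $H^5\lvert Z_{\rm opt}\rvert/\Delta_{\min}$ |
| Theorem 3.3 | yes | $H^2$ | $H^2\lvert Z_{\rm opt}\rvert/\Delta_{\rm st}$ |

Our second term is independent of the gaps whenever $\kappa_z=O(\Delta_z)$ for all sub-optimal $z$. The bound is not smaller on every instance. Its additive term is larger than in these works, and the non-greedy method of Xu et al. has no second term when optimal actions are unique. Proposition C.1 shows that a term of order $S/\Delta_{\rm st}$ is necessary in general.

## 4 Proof of Theorem 3.1

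**Notations.** In this section $\iota=\log K$. The symbols $\alpha_n,w_n,\beta_n$ refer to step $H-1$, and $\gamma_n$ is the accumulated bonus at step $H$. By (H1) and Helly's selection theorem, we may restrict $K$ to a subsequence along which
$$\beta_{\lceil s\iota\rceil}\to\beta(s),\qquad\gamma_{\lceil s\iota\rceil}\to\gamma(s)\qquad\text{for all }s>0.$$
Both limits are non-increasing. By (H2), they take values in $[s^{-1/2},\infty]$. We write $f(s\pm)$ for one-sided limits.

**The Hard Instance.** In the MDP $\mathcal M(p,\Delta)$, the agent follows a fixed path up to step $H-1$, whatever it plays. There, action $0$ pays $r_0=\Delta$ and action $1$ pays $r_1=0$. Both lead to a state $y\sim p$. All other rewards are zero.

The two actions at a final state $y$ run through the same non-increasing sequence of truncated values. Greedy play therefore gives $V_H(y)=\min\{H,\gamma_{\lfloor N/2\rfloor}\}$ after $N$ visits, where $\gamma_0=H$. Hence the mean target $U_k=\sum_yp_yV_H^k(y)$ in episode $k$ is non-increasing in $k$. Its scaling limit is described by
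$$\bar U(t)=\sum_yp_y\,\gamma(p_yt/2).$$

Our main lemma says that a steadily falling target forces regret.

**Lemma 4.1 (The Worse Action Keeps Pace).** Let $G,\Gamma,s_*\ge1$, $\lambda>0$ and $\delta=10^{-3}/\Gamma$. Suppose that:

- **(a)** $\beta(s),\gamma(s)\le\sqrt{G/s}$ for all $s\ge s_*$.
- **(b)** $\limsup_K\max_{s_*\iota\le n\le X\iota}nw_n\le\Gamma$ for every $X>s_*$.
- **(c)** $\bar U(t+)-\bar U(((1+\delta)t)-)\ge\lambda/\sqrt t$ for all large $t$.

Then there are arbitrarily small $\Delta$ such that, on $\mathcal M(p,\Delta)$,
$$\limsup_K\frac{\mathbb E[\mathrm{Regret}(K)]}{\iota}\ge\frac{\lambda^2}{3200\,\Delta}.$$

We first deduce the theorem.

**Proof of Theorem 3.1.** Let $G=(S/\log S)^{1/3}$.

*Case 1: $\gamma(s)>\sqrt{G/s}$ for arbitrarily large $s$.* Take such an $s$ and set $\Delta=\sqrt{G/s}$. Use a deterministic path whose only nonzero reward is $\Delta$, for action $0$ at step $H$. Unless action $1$ is played at least $K/2-1$ times, action $0$ is at some point chosen with count at least $\lfloor K/2\rfloor$. By (H3), action $1$ then has value at most $\Delta+o(1)$. Since $\gamma(s)>\Delta$, its count exceeds $s\iota$ for large $K$. The regret is at least $\Delta s\iota=G\iota/\Delta$.

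*Case 2: Case 1 fails, but $\beta(s)>\sqrt{G/s}$ for arbitrarily large $s$.* Use $\mathcal M(p,\sqrt{G/s})$ with $p$ a point mass. The argument of Case 1 applies if the weighted average of $V_H$ stored by an action with count $n\ge\lfloor K/2\rfloor$ tends to zero. For fixed $m$, the first $m\iota$ samples have total weight at most $\sqrt{m\iota w_n}\le\sqrt m\,\beta_n\to0$. Later samples are at most $\gamma(m/3)+o(1)$, which is arbitrarily small for large $m$.

*Case 3: (a) holds for some $s_*$.* By (H2), $nw_n\le(n/\iota)\beta_n^2$. Together with (H1), this gives (b) with $\Gamma=G$.

The function $\gamma$ may have flat stretches and jumps. To make $\bar U$ fall steadily, take $p_y=1/(y\mathcal H)$ for $y\in[S]$, where $\mathcal H=\sum_{y\le S}1/y$. Let $\nu$ be the measure $-d\gamma$ and put $\tau=t/(2\mathcal H)$. The left side of (c) equals
$$\sum_yp_y\,\nu\big((\tau/y,\ (1+\delta)\tau/y)\big).$$
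A point $m\in[2\tau/S,\ \delta\tau/2]$ lies in the $y$-th interval exactly when $\tau/m<y<(1+\delta)\tau/m$. There are at least $\delta\tau/(2m)$ such integers, each at most $2\tau/m\le S$. Their total probability is at least $\delta/(4\mathcal H)$.

For large $S$ we have $S\ge16G/\delta$, so the sum is at least
$$\frac\delta{4\mathcal H}\Big(\gamma\big(\tfrac{2\tau}S\big)-\gamma\big(\tfrac{\delta\tau}2\big)\Big)\ge\frac\delta{4\mathcal H}\bigg(\sqrt{\frac S{2\tau}}-\sqrt{\frac{2G}{\delta\tau}}\bigg)\ge\frac\delta8\sqrt{\frac S{\mathcal Ht}}.$$
Lemma 4.1 thus applies with $\lambda^2=\Omega(S/(G^2\log S))=\Omega(G)$.

*UCB-Hoeffding.* Here $\sqrt n\sum_i\alpha_n^i/\sqrt i\to\int_0^1(H+1)s^{H-1/2}ds$. So $\beta(s)=\gamma(s)=\sqrt{G'/s}$ with $G'=\Theta(H^3)$. Lemma 2.3 gives (b) with $\Gamma=2H$. For uniform $p$ we have $\bar U(t)=\sqrt{2SG'/t}$, so (c) holds with $\lambda^2=\delta^2SG'/4=\Omega(HS)$. ∎

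**Proof of Lemma 4.1.** The positive constants $c,C,t_0,t_1$ below may depend on the learner, $S$, $H$, $p$ and the parameters of the lemma. They do not depend on $\Delta$ or on the sample path.

*Step 1: a clock for forgetting.* Let $n_*=\lceil s_*\iota\rceil$. For $n>n_*$ we have $\alpha_n\le\sqrt{w_n}\le\beta_{n_*}/\sqrt\iota\to0$. Define $\Lambda_n=\prod_{n_*<i\le n}(1-\alpha_i)^{-1}$.

For $n_*\le m\le n$, the first $m$ of $n$ samples have total weight $\Lambda_m/\Lambda_n$. Cauchy–Schwarz gives
$$\Lambda_m/\Lambda_n\le\sqrt{mw_n},\qquad1-\Lambda_m/\Lambda_n\le\sqrt{(n-m)w_n}.$$
By (b) and Arzelà–Ascoli, $\log\Lambda_{\lceil s\iota\rceil}$ converges locally uniformly along a further subsequence, which we now fix. The limit $L\ge0$ is continuous and non-decreasing. For $s_*\le s'\le s$,
$$e^{L(s')-L(s)}\le\sqrt{\Gamma s'/s},\qquad1-e^{L(s')-L(s)}\le\sqrt{\Gamma(1-s'/s)}. \tag{2}$$
Let $\rho=\limsup_{s\to\infty}[L(s)-L(s/4)]$. The two inequalities in (2) give $\log2\le\rho<\infty$.

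*Step 2: limit curves.* Suppose action $j$ at step $H-1$ has been played $n_j\ge1$ times, in episodes $k_1<k_2<\cdots$. Then
$$Q(j)=r_j+B_j+\beta_{n_j}+\xi_j,\qquad B_j=\sum_i\alpha_{n_j}^iU_{k_i},$$
where $\xi_j$ is a weighted sum of martingale differences. The average $B_j$ never increases and is at least the current $U$.

Let $\mathcal G_K$ be the event that, throughout the first $\iota^{3/2}$ episodes:

- $|\xi_j|\le\iota^{-1/4}\beta_{n_j}$ for both actions;
- the count of each final state $y$ after $k$ episodes is within $\iota^{7/8}$ of $p_yk$.

By Azuma–Hoeffding and (H2), the first condition fails at a given count with probability at most $2e^{-2\sqrt\iota/H^2}$. Kolmogorov's inequality handles the second. Thus $\mathbb P(\mathcal G_K)\to1$.

Choose any run in $\mathcal G_K$ for each $K$ in any subsequence. Interpolate $(n_0/\iota,n_1/\iota,U)$ by first raising the count and then lowering $U$ in each episode. Parametrized by arc length, these curves have a locally uniform subsequential limit $(s_0,s_1,U)$. Call $t=s_0+s_1$ the *time* of a point on this curve. For large $t$ we have $\bar U(t+)\le U\le\bar U(t-)$. So for $t\ge t_0$,
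$$U\le C/\sqrt t,\qquad U\text{ falls by at least }\lambda/\sqrt t\text{ between times }t\text{ and }(1+\delta)t. \tag{3}$$

Since $k_i\ge i$, Cauchy–Schwarz gives $B_j^2\le w_{n_j}\sum_{i\le n_j}U_i^2$. For the more played action, (a), (b) and (3) therefore bound its value just before its latest play by $\Delta+C\sqrt{\log t/t}$ in the limit. The other action had no larger value at that moment. Using $\beta_n\ge\sqrt{\iota/n}$ and monotonicity, we obtain for both actions
$$\max\{B_j,\ s_j^{-1/2}\}\le\Delta+C\sqrt{\log t/t}. \tag{4}$$
Enlarging $t_0$ and taking $\Delta$ small, we have $s_0,s_1>s_*$ from time $t_0$ on.

Define the *lag* $\ell_j=B_j-U\ge0$, which is the stale term (1), and put $M_j=\Lambda_{n_j}\ell_j$. Playing $j$ multiplies $\ell_j$ by $1-\alpha_{n_j}$, so it leaves $M_j$ unchanged. Lowering $U$ by $\epsilon$ adds $\Lambda_{n_j}\epsilon$ to $M_j$. Pass to a subsequence on which $M_j$ converges at time $t_0$. In the limit,
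$$M_j=e^{L(s_j)}\ell_j,\qquad dM_j=e^{L(s_j)}|dU|. \tag{5}$$
By (3), $M_j\ge\lambda/\sqrt{t_0}$ from time $2t_0$ on. We consider only such times below. The lags are then positive, continuous and locally of bounded variation.

Let $j'=1-j$. The difference $B_{j'}-B_j$ can increase only when $j$ is played. The latest play of $j$ was greedy, and it changed $B_j$ by at most $H\alpha_{n_j}\to0$. With (H1), this yields
$$\ell_{j'}-\ell_j\le r_j-r_{j'}+\beta(s_j-)-\beta(s_{j'}+). \tag{6}$$

Now suppose $s_0\ge s_1$. Since time $t/(1+\delta)$, the count $s_0$ has grown by at most $2\delta s_0$. By (2), $e^{L(s_0)}$ was at least half its present value throughout that period. So (3) and (5) give
$$\ell_0\ge\frac\lambda{2\sqrt t}\ge\frac\lambda{\sqrt{8s_0}}\qquad\text{whenever }s_0\ge s_1. \tag{7}$$

*Step 3: the potential.* Let $D=L(s_0)-L(s_1)$ and
$$\Psi=\log(M_0/M_1)=D+\log(\ell_0/\ell_1).$$
By (5), $d\Psi=(1/\ell_0-1/\ell_1)\,|dU|$.

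If $s_0<s_1$, then (6) gives $\ell_0<\ell_1$, so $\Psi<0$. If $s_0>s_1$, then (6) gives $\ell_1-\ell_0\le\Delta$. If $s_0=s_1$ and $\Psi>0$, then $\ell_1<\ell_0$. Therefore
$$\Psi>0\quad\Longrightarrow\quad s_0\ge s_1\ \text{ and }\ d\Psi\le\Delta\,|dU|/\ell_0^2. \tag{8}$$

*Step 4: an early lead disappears.* We claim there is a $t_1$ such that, for all small $\Delta$, we have $\Psi\le0.2$ somewhere between times $2t_0$ and $t_1$. Suppose instead that $\Psi>0.2$ throughout. At time $2t_0$ we have $\Psi\le C$, because $M_0\le He^{L(2t_0)}$ and $M_1\ge\lambda/\sqrt{t_0}$.

For large $s$, we have $\beta(s)-\beta(4Gs)\ge1/(2\sqrt s)$. By pigeonhole, for each large $i$ there is $m=m_i\in[(8G)^i,\ 4G(8G)^i]$ with
$$\beta(m)-\beta((1+\delta)m)\ge c/\sqrt m.$$
If $2t_0\le m\le t_1/3$, consider the arc on which $(1+\delta)m<s_0\le(1+4\delta)m$. These arcs are disjoint. By (8), the arc starts by time $2(1+\delta)m$ and its times lie in $[m,3m]$. It lasts at least $3\delta m$, so by (3) $U$ falls along it by at least $\lambda/\sqrt{3m}$.

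At each point of the arc, one of the following holds.

- $\log(\ell_0/\ell_1)>0.1$. Then (7) gives $\ell_0-\ell_1\ge c/\sqrt m$.
- $D>0.1$. Since $(1-e^{-0.1})^2>0.009$, inequality (2) gives $s_1<(1-9\delta)s_0<m$. Then (6) gives $\ell_0-\ell_1\ge c/\sqrt m-\Delta$.

For $\Delta$ small in terms of $t_1$, (4) gives $\ell_0\ell_1\le C\log m/m$ on the arc. So $\Psi$ falls along it by at least $c/\log m_i$. Outside the arcs, (7) and (8) bound the total rise of $\Psi$ by $4\Delta t_1H/\lambda^2\le1$. Since $\sum_i1/\log m_i=\infty$, a large enough $t_1$ gives a contradiction.

*Step 5: the gap is too small to build a new lead.* Splitting $[s_*,X]$ into intervals of ratio four shows that
$$\limsup_{X\to\infty}\int_{s_*}^X\sqrt{s/X}\,dL(s)\le2\rho.$$
So there are arbitrarily large $X>t_1$ for which this integral is at most $3\rho$ and $L(X)-L(X/4)\ge0.9\rho$. Choose one, and set
$$\Delta=\frac{0.1\,\lambda}{\sqrt{8X}}.$$
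This choice does not depend on the runs.

Suppose some limit curve never reaches $s_1=X/4$. Then it reaches $s_0=X$. At that point, $\ell_1-\ell_0\le\Delta$ gives
$$0.9\rho\le D\le\Psi+\Delta/\ell_0.$$
By (7), $\Delta/\ell_0\le0.1$, so $\Psi>0.2$ there. By Step 4, there is a last earlier point with $\Psi=0.2$.

Between these two points, (7) and (8) give $\Delta/\ell_0\le0.1\sqrt{s_0/X}$. From (5), $|dU|/\ell_0=dL(s_0)+d\ell_0/\ell_0$. Substituting into (8),
$$d\Big(\Psi+\frac\Delta{\ell_0}\Big)\le\frac\Delta{\ell_0}\,dL(s_0)\le0.1\sqrt{s_0/X}\;dL(s_0).$$
Integration gives $0.9\rho\le0.2+0.1+0.3\rho$, so $\rho\le1/2$. This contradicts $\rho\ge\log2$.

Every limit curve therefore reaches $s_1=X/4$. Since the runs were arbitrary, $n_1\ge(X/4-o(1))\iota$ uniformly on $\mathcal G_K$. The lemma follows because $\Delta X/4=\lambda^2/(3200\Delta)$. ∎

## 5 Conclusion and Future Directions

The stale term (1) costs a polynomial factor in $S$ for every Hoeffding $Q$-learner. Tracking a small residual at a fast rate removes this cost. The number of optimal triples then multiplies the reciprocal of the steering gap rather than of the minimum gap.

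**Longer Horizons and Adaptive Bonuses.** We prove that the exponent $1/3$ is tight only for $H=2$, and it may grow with $H$. Theorem 3.1 does not cover data-dependent rates or bonuses.

**Additive Term.** We have not optimized the last term of Theorem 3.3. It is open whether it can be made linear in $S$.

## A Algorithm for General MDPs

Set
$$\iota=\log(4SAT^2),\quad\eta=H^5SA,\quad\sigma=(2\eta)^{-1/2},\quad W=25\eta\iota,\quad N_0=\lceil4W/\sigma^2\rceil.$$
The algorithm keeps a reference $R$ alongside $V$. We write $Y=R-V$ for the residual.

**Algorithm 1: $Q$-learning with a Fast Residual.** Initialize $Q(h,x,a)=V_h(x)=R_h(x)=H-h+1$, and let $V_{H+1}=R_{H+1}=0$. In each episode, for $h=1,\dots,H$:

1. At state $x$, play a greedy action $a$ and observe $x'$. Let this be the $n$-th visit to $z=(h,x,a)$.
2. Update the running average $\bar V_z$ of $V_{h+1}(x')$ with rate $\frac{H+1}{H+n}$.
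3. Update the ordinary empirical mean $\bar R_z$ and variance $\hat v_z$ of the samples $R_{h+1}(x')$.
4. Update the running average $\bar Y_z$ of $Y_{h+1}(x')$ with rate $\frac{\eta+1}{\eta+n}$.
5. With $b=4\sqrt{(\hat v_z+1)\iota/n}+4H\iota/n$, set
$$Q(z)\leftarrow\min\Big\{Q(z),\ \ r_z+\bar V_z+\sqrt{2H^3\iota/n},\ \ \big(r_z+\bar R_z-\bar Y_z+b\big)_+\Big\}.$$
6. Set $V_h(x)\leftarrow\max_{a'}Q(h,x,a')$.
7. If $(h,x)$ has now been visited at most $N_0$ times, set $R_h(x)\leftarrow V_h(x)$. Otherwise set $R_h(x)\leftarrow\min\{R_h(x),V_h(x)+\sigma\}$.

On every run, $V$ and $R$ are non-increasing and lie in $[0,H]$. The residual $Y$ is non-decreasing and lies in $[0,\sigma]$.

## B Proof of Theorem 3.3

**Notations.** A superscript $k$ marks a value at the start of episode $k$. For a fixed triple, $k_i$ is the episode of its $i$-th visit. Define the errors and the optimistic surplus by
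$$u^k=V^k-V^*,\qquad e_h^k=(Q^k-Q^*)(z_h^k),\qquad E^k(z)=Q^k(z)-r_z-P_zV^k.$$
Let $\phi_h^k(x)=(u_h^k(x))_+$ if $(h,x)$ has fewer than $N_0$ visits before episode $k$, and $\phi_h^k(x)=0$ otherwise. Put $F_z=\sum_iP_z\phi^{k_i}$.

**Lemma B.1 (Concentration).** There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following hold after every visit $n$ to every triple $z$.

1. $\bar V_z$ is within $\sqrt{2H^3\iota/n}$ of the same weighted average of the conditional means of its samples. The same is true with $V^*$ in place of $V$.
2. $\bar R_z-\bar Y_z$ is within $b$ of the same combination of conditional means.
3. $n\hat v_z\le2\sum_{i\le n}P_z\big[(R^{k_i}-P_zV^*)^2\big]+2H^2\iota$.

On $\mathcal E$, we also have $E^k\ge0$ and $u^k\ge0$ for all $k\le K+1$.

*Proof.* Fix $z$ and $n$. Azuma–Hoeffding and Lemma 2.3 give item 1. They also bound the error of $\bar Y_z$ by $\sigma\sqrt{2\eta\iota/n}=\sqrt{\iota/n}$. Each of these three bounds fails with probability at most $2e^{-2\iota}$.

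Let $X_i$ be the samples of $R$, with conditional means $m_i$. We use a standard empirical Bernstein argument (cf. Fan et al., 2015). Fix integers $j\in[0,H]$ and $l\in[2H,2T]$. Since $e^{y-y^2}\le1+y$ for $y\ge-1/2$, the process
$$\exp\sum_i\big(\pm(X_i-m_i)/l-(X_i-j)^2/l^2\big)$$
is a supermartingale for either sign. So, except with probability $2e^{-2\iota}$,
$$\Big|\sum_{i\le n}(X_i-m_i)\Big|\le\frac1l\sum_{i\le n}(X_i-j)^2+2l\iota.$$
Take a union bound over $j$ and $l$. Then choose $j$ nearest to $\bar R_z$ and $l=\max\{2H,\lceil\sqrt{n(\hat v_z+1)/\iota}\,\rceil\}$. The error of $\bar R_z$ is at most $3\sqrt{(\hat v_z+1)\iota/n}+4H\iota/n$, which proves item 2.

Item 3 fails with probability at most $e^{-2\iota}$. This follows by applying $e^y\le1+2y$ to $y=(X_i-P_zV^*)^2/H^2\in[0,1]$. The total failure probability is at most $15SAT^3e^{-2\iota}\le1/T$.

Finally, $V$ and $R$ decrease while $Y$ increases. Items 1 and 2 therefore show that both new candidates in line 5 are at least $r_z+P_zV^k$ for every later $k$. So is the initial value. Thus $E^k\ge0$, and backward induction gives $u^k\ge0$. ∎

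The next lemma bounds the surplus of each triple separately, as one would for a model-based algorithm.

**Lemma B.2 (Clipped Surplus).** On $\mathcal E$, for every $z$ and $\epsilon\in(0,H]$,
$$\sum_i\big(E^{k_i}(z)-\epsilon\big)_+\le O\Big(\frac{v_z\iota}\epsilon+(F_z+H\iota)\log\frac{3H}\epsilon\Big).$$

To convert surplus into regret, let $\mu=\min\{\Delta_{\rm st},H\}/(4\mathcal V)$. Set $\epsilon_z=\mu v_z$ for optimal $z$, and $\epsilon_z=\Delta_z/4$ otherwise. Define $\theta_{H+1}=0$ and
$$\theta_h(x)=\max_{z=(h,x,a)\in Z_{\rm opt}}\big(\epsilon_z+P_z\theta\big).$$
Then $0\le\theta\le\mu\mathcal V\le\Delta_{\rm st}/4$. Let $\Phi^k=(u^k-\theta)_+$.

**Lemma B.3 (Clipping at the Steering Gap).** On $\mathcal E$, if $z=(h,x,a)$ is played in episode $k$, then
$$\Phi_h^k(x)+\tfrac12\Delta_z\le\big(E^k(z)-\epsilon_z\big)_++P_z\Phi^k.$$

We also need a dual form of the weighted-sum lemma of Yang et al. (2021). Similar clipping appears in Z. Zhang et al. (2021).

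**Lemma B.4 (Clipped Learning Errors).** On $\mathcal E$, we have $\sum_k(e_h^k-\epsilon)_+\le W/\epsilon$ for all $h$ and $\epsilon>0$. Consequently, the sum of $e_h^k$ over any $m$ episodes is at most $2\sqrt{Wm}$.

**Proof of Theorem 3.3.** Summing Lemma B.3 gives, on $\mathcal E$,
$$\frac12\sum_{k,h}\Delta_{z_h^k}\le\sum_z\sum_i\big(E^{k_i}(z)-\epsilon_z\big)_++\sum_{k,h}\big(P_{z_h^k}\Phi^k-\Phi_{h+1}^k(x_{h+1}^k)\big).$$
The last sum has mean zero. Both it and the left side are at most $TH$ in absolute value, so the complement of $\mathcal E$ costs $O(H)$ in expectation.

Apply Lemma B.2 with $\epsilon=\epsilon_z\in[\Delta_{\min}/(8H^2),H]$. The term $v_z\iota/\epsilon_z$ equals $4v_z\iota/\Delta_z$ for sub-optimal $z$. For optimal $z$ it equals $\iota/\mu\le4\mathcal V\iota/\Delta_{\rm st}+8H\iota$.

It remains to bound $\sum_zF_z$. At each step, $\phi_h^k(x_h^k)$ is nonzero in at most $SN_0$ episodes. On $\mathcal E$ it is at most $e_h^k$. By Lemma B.4,
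$$\mathbb E\sum_zF_z=\mathbb E\sum_{k,h}\phi_{h+1}^k(x_{h+1}^k)\le2H\sqrt{WSN_0}+H=O\big(H^9S^2A^{3/2}\iota\big).$$
Adding these bounds proves the theorem. ∎

**Proof of Lemma B.3.** Drop the index $k$. Since $z$ is greedy,
$$u_h(x)=E(z)+P_zu-\Delta_z. \tag{9}$$
If $z$ is optimal, subtract $\theta_h(x)\ge\epsilon_z+P_z\theta$ from (9) and take positive parts.

Otherwise, let $z^*$ attain $\kappa_z$, and let $\nu=(P_z-P_{z^*})_+$. This measure has mass $\kappa_z$, so $\nu\theta\le\Delta_z/4$. Also $\nu\le P_z$. Greediness and $E(z^*)\ge0$ give $u_h(x)\ge P_{z^*}u$. Using (9) and $0\le u\le\Phi+\theta$,
$$\Delta_z\le E(z)+\nu u\le E(z)+P_z\Phi+\Delta_z/4.$$
This proves the claim when $\Phi_h(x)=0$.

When $\Phi_h(x)>0$, use $\theta_h(x)\ge P_{z^*}\theta\ge P_z\theta-\Delta_z/4$ in (9). This gives $\Phi_h(x)\le E(z)+P_z\Phi-3\Delta_z/4$, and the claim follows again. ∎

**Proof of Lemma B.4.** We may assume $\epsilon\le H$. If $z_h^k$ has $n\ge1$ earlier visits, line 5 and Lemma B.1 give
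$$e_h^k\le\sum_{i\le n}\alpha_n^ie_{h+1}^{k_i}+\sqrt{8H^3\iota/n}.$$
Here the weights are those of line 2, and $e_{H+1}^k=0$.

Let $J_h=\sum_k\big(e_h^k-(H-h+1)\epsilon/H\big)_+$. We use convexity, Lemma 2.3 and the integral bound
$$\sum_{n\ge1}\big(\sqrt{q/n}-y\big)_+\le q/y. \tag{10}$$
Counting at most $H$ for each first visit, we obtain
$$J_h\le(1+1/H)J_{h+1}+SA\big(H+8H^4\iota/\epsilon\big).$$
Hence $J_h\le9eH^5SA\iota/\epsilon\le W/\epsilon$. The second claim follows by taking $\epsilon=\sqrt{W/m}$. ∎

Lemma B.2 rests on the following bound for the stale term.

**Lemma B.5 (Staleness at a Fast Rate).** Let $\alpha_n=\frac{\eta+1}{\eta+n}$ for an integer $\eta\ge1$. Let $g_1\ge\dots\ge g_N\ge0$ and $d_n=\sum_{i\le n}\alpha_n^ig_i-g_{n+1}$. For every $\epsilon\ge0$,
$$\sum_{n<N}(d_n-\epsilon)_+\le g_1+\frac1\eta\sum_{i\le N}(g_i-\epsilon)_+.$$

*Proof.* Put $f_i=(g_i-\epsilon)_+$. Then $d_n-\epsilon\le\sum_i\alpha_n^if_i-f_{n+1}$, and the right side is non-negative by monotonicity. Sum over $n$ and use $\sum_{n\ge i}\alpha_n^i=1+1/\eta$. ∎

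**Proof of Lemma B.2.** Consider a state after its $N_0$-th visit. By monotonicity and Lemma B.4, it has $R-V^*\le2\sqrt{W/N_0}\le\sigma$. Since $V\ge V^*$, its reference never changes again. Hence, for $k\le k'$,
$$R^k-R^{k'}\le\phi^k,\qquad(R^k-V^*)^2\le1+H\phi^k.$$
Item 3 of Lemma B.1 now gives $\hat v_z\le4v_z+(4HF_z+2H^2\iota)/n$. Therefore
$$b=O\Big(\sqrt{v_z\iota/n}+(F_z+H\iota)/n\Big).$$

Let $g_i=P_z(Y^{K+1}-Y^{k_i})$, a non-increasing sequence in $[0,\sigma]$. Since $R$ is non-increasing, $u\ge0$ and $E\ge0$, we have $g_i\le P_zu^{k_i}\le e_h^{k_i}$. By item 2 of Lemma B.1, the surplus at visit $n+1$ satisfies
$$E^{k_{n+1}}(z)\le2b+\frac{F_z}n+d_n\le C\sqrt{\frac{v_z\iota}n}+C\,\frac{F_z+H\iota}n+d_n$$
for an absolute constant $C$. As $E\le H$, we may truncate the middle term at $H$. Clip each of the three terms at $\epsilon/3$ and sum over $n$.

- By (10), the first contributes $O(v_z\iota/\epsilon)$.
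- The second contributes at most $\int_{\epsilon/3}^HC(F_z+H\iota)\,dy/y=C(F_z+H\iota)\log(3H/\epsilon)$.
- By Lemmas B.5 and B.4, the third contributes at most $\sigma+3W/(\eta\epsilon)=\sigma+75\iota/\epsilon$.

The first visit contributes at most $H$. ∎

## C Tightness

**Proof of Proposition 3.2.** Here $\iota=\log K$ and $\eta=\lceil(SA)^{1/3}\rceil$. Initialize $Q$ to $\infty$. At step 2, use $\alpha_n=1/n$ and $b_n=\sqrt{\iota/n}$. At step 1, use $\alpha_n=\frac{\eta+1}{\eta+n}$ and $b_n=3\sqrt{\eta\iota/n}$. At both steps $b_n\le\beta_n\le2b_n$, and (H1)–(H3) hold.

At step 2 we have $Q(z)=r_z+\beta_n$. So a sub-optimal triple there is played at most $1+4\iota/\Delta_z^2$ times. Moreover, $u_2^k$ is non-negative and non-increasing, and $u_2^k(x_2^k)\le\min\{2,2\sqrt{\iota/n}\}$, where $n$ is the count of the triple played. Its sum over any $N$ episodes is therefore $O(\sqrt{SA\iota N})$.

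At step 1, Azuma–Hoeffding bounds all sampling errors by $\beta_n$, except with probability $2SA/K$. Fix a sub-optimal $z$ and put $g_i=P_zu^{k_i}$. At visit $n+1\ge2$, every action at this state has been tried. An optimal action has the same transition as $z$, so greediness gives $\Delta_z\le2\beta_n+d_n$.

Sum over $n$, apply Lemma B.5 with $\epsilon=0$, and use $\mathbb E\sum_ig_i=\mathbb E\sum_iu_2^{k_i}(x_2^{k_i})$. By Jensen's inequality, the expected count $\bar N$ of $z$ satisfies
$$\Delta_z\bar N\le O\Big(\big(\sqrt\eta+\sqrt{SA}/\eta\big)\sqrt{\iota\bar N}+SA\Big).$$
Hence $\Delta_z\bar N=O\big((SA)^{1/3}\iota/\Delta_z+SA\big)$. ∎

The last result adapts the tree construction of Xu et al. (2021).

**Proposition C.1.** Let $\kappa\in(0,1]$, $0<\Delta\le\kappa/8$ and $d\ge1$. There is an MDP with $S=2^{d-1}+1$, $A=2$, $H=d+2$, one sub-optimal triple, $\Delta_{\min}=\Delta$ and $\Delta_{\rm st}=\Delta/\kappa$ with the following property. Every algorithm whose expected regret is $K^{o(1)}$ on all MDPs has expected regret $\Omega(S\log K/\Delta_{\rm st})$ on it as $K\to\infty$.

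*Proof.* At step 1, action $0$ pays $\Delta$ and enters a default path. Action $1$ pays $0$. It enters a binary tree with probability $\kappa$ and the default path otherwise. The tree has $2^d$ triples at step $d+1$. Every triple at that step leads to a final state of reward $1$ or $0$ with equal probability. All other rewards are zero.

Raising the success probability of one of these $2^d$ triples by $2\Delta/\kappa$ makes action $1$ uniquely optimal. The KL divergence per visit is $O(\Delta^2/\kappa^2)$. The standard change of measure thus forces $\Omega(\kappa^2\log K/\Delta^2)$ expected visits to each such triple. So action $1$ is played $\Omega(2^d\kappa\log K/\Delta^2)$ times in expectation, at cost $\Delta$ each. ∎
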